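\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}
\title{\bf On the Validity and the Exact Error of Truncated-Prior
Approximations to Quasi-Posteriors under Partial Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
Jiang (2016) proved that a partially identified quasi-posterior converges in
total variation to a truncated prior times a normal factor. We give a necessary
and sufficient condition for this convergence. For moment-based
quasi-posteriors it holds at almost every data distribution, with no smoothness
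of the prior and no boundary condition. For convex constraints we find the exact
$n^{-1/2}$ term of the error, and an explicit correction whose error is
$o_p(n^{-1/2})$. A finite-sample bound allows exponentially many moments and is
minimax optimal.

\medskip
\noindent{\it Some key words:} Bernstein--von Mises theorem, boundary layer,
many moment inequalities, partial identification, quasi-posterior, total
variation.

\noindent MSC Classification Codes: 62F15, 62E20.

\section{Introduction}

The Bernstein--von Mises theorem replaces a posterior by a normal distribution,
with an error that vanishes in total variation (van der Vaart 2000, Chapter 10).
Chernozhukov and Hong (2003) extended it to quasi-posteriors, in which an
empirical risk takes the place of the negative log likelihood.

A normal limit cannot be expected when the model says only that a vector
$\lambda_0(\theta)$ of population moments lies in a set $\Lambda$. Jiang (2016,
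Theorem 1) found the replacement. The quasi-posterior of $\theta$ approaches a
prior truncated to the identification region
$\{\theta:\lambda_0(\theta)\in\Lambda\}$, or to its sample version. His theorem
gives sufficient conditions, including a smooth conditional prior and a boundary
of prior probability zero. Its error is $o_p(1)$, and its dimensions are fixed.

The present paper determines when this approximation is valid and how large its
error is. The results have three uses.

1. (Choosing priors.) Validity is equivalent to a nonrandom property of the
prior near the graph of $\lambda_0$. Even a nowhere continuous prior has this
property at almost every data distribution.

2. (Computing with a known error.) Truncating the prior to the estimated region
costs $\{c+o_p(1)\}/\sqrt n$ in $L_1$, where $c$ is an explicit boundary
integral. Replacing the indicator of the region by the normal distribution
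function of a studentized distance reduces the cost to $o_p(n^{-1/2})$.

3. (Using many inequalities.) Consider $k$ concave moment inequalities in $d$
parameters that can all be satisfied with slack $a$. The limit theorem holds
uniformly over such models if and only if $d^2\log(2k)=o(na^2)$.

\subsection{Related works.}

Poirier (1998), Moon and Schorfheide (2012) and Gustafson (2015) study
likelihoods that depend only on an identified reduced-form parameter. Moon and
Schorfheide assume that the conditional prior is $L_1$-Lipschitz in that
parameter, and their proof bounds one part of the error at the parametric rate.
Liao and Jiang (2010) prove concentration of a quasi-posterior for moment
inequalities. The closest work is Jiang (2016), whose framework and
normalization inequality we use.

Later limit theorems concern other objects or other models. Kline and Tamer
(2016) and Liao and Simoni (2019) treat the identified set itself. Chen,
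Christensen and Tamer (2018) treat the posterior law of a quasi-likelihood
ratio. Andrews and Mikusheva (2022) treat weakly identified moment equalities.
Chernozhukov, Hansen, Kong and Wang (2025) put a prior on the value of the
moments and obtain Gaussian mixture approximations in growing dimension, with
$\theta$ strongly identified given that value. We need no identification of
$\theta$ given $\lambda$. To our knowledge, the following improvements of
Jiang's theorem are new.

{\em Improvement (i) (Conditions):} His assumptions on the prior and the
boundary are replaced by a necessary and sufficient one (Theorem \ref{t1}),
which holds almost everywhere (Theorem \ref{t3}).

{\em Improvement (ii) (Accuracy):} Each of his four $o_p(1)$ statements is
replaced by an exact limit at scale $n^{-1/2}$, and a more accurate
approximation is given (Theorem \ref{t2}). At almost every data distribution
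this needs no smoothness in $\theta$, no Donsker property, and no finite
dimension of $\Theta$ (Theorem \ref{t3}).

{\em Improvement (iii) (Dimension):} The error is bounded in finite samples,
with a matching minimax lower bound (Theorem \ref{t4}).

Several ideas come from set estimation. Boundary integrals describe the errors
of estimated level sets in Cadre (2006), who also argues at almost every level,
in Mason and Polonik (2009), and in Chernozhukov, Fern\'andez-Val and Luo
(2018). Magnifying a boundary layer into a cylinder follows Khmaladze and Weil
(2008). Theorem \ref{t4} uses a margin condition in the sense of Polonik (1995),
and its factor $\sqrt{\log k/n}$ is familiar from testing (Chernozhukov,
Chetverikov and Kato 2019). Our use of finite-dimensional families to define
``almost every distribution'' is modelled on Hunt, Sauer and Yorke (1992).

\section{Examples}

These examples are variants of those in Jiang (2016). Each has a moment function
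$m(W,\theta)$ and the restriction $Em(W,\theta)\in\Lambda$, and uses the
quasi-posterior based on (\ref{gmm}) below.

\subsection{Rounded data}\label{round}

Let $m=\theta-W$ and $\Lambda=[0,1]$, with a flat prior on $\lambda$. Let
$\theta$ be uniform on an interval containing $[EW,EW+1]$ in its interior, and
let the weight $v_n$ estimate $V=\var W>0$. By Theorem \ref{t2}, the $L_1$
distance from the quasi-posterior of $\theta$ to the uniform law on
$[\bar W,\bar W+1]$ is $\{\sqrt{8V/\pi}+o_p(1)\}/\sqrt n$. The density
proportional to
$\Phi\big(\sqrt{n/v_n}\,\min\{\theta-\bar W,\bar W+1-\theta\}\big)$ has error
$o_p(n^{-1/2})$.

\subsection{A rough constraint}

In Example \ref{round}, replace $\Lambda$ by a closed nowhere dense subset of
$[0,1]$ with positive measure. Then $\Lambda=\partial\Lambda$, so Jiang's
Conditions 4 and 7 cannot both hold. Nevertheless, the Lebesgue density theorem
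verifies the criterion of Theorem \ref{t1}, and the limit is the prior truncated
to $EW+\Lambda$.

\subsection{Interval quantile regression}\label{quant}

An outcome with conditional $\alpha$-quantile $X'\theta$ is known to lie in
$[L,U]$. Nonnegative instruments $\psi_j(X)$ give the moment functions
$\psi_j(X)\{I(L\le X'\theta)-\alpha\}$ and
$\psi_j(X)\{\alpha-I(U\le X'\theta)\}$, with $\Lambda=[0,\infty)^k$. These are
discontinuous in $\theta$, and the identification region need not be convex.
Theorems \ref{t2} and \ref{t3} allow both features.

\subsection{Many moment inequalities}

Interval mean regression uses $\psi_j(X)(X'\theta-L)$ and
$\psi_j(X)(U-X'\theta)$. With a continuous regressor, a fixed list of
instruments generally loses information, so $k$ should grow with $n$. The
moments are affine in $\theta$, which is a case of Theorem \ref{t4}(ii).

\section{A general framework}

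Let $\Theta$ be a standard Borel space with prior probability $\Pi$. Let
$\Lambda\subset\R^k$ be a Borel set, and let $p(\lambda|\theta)\ge0$ be a
conditional prior density on $\R^k$, not necessarily normalized. Put
$h(\lambda,\theta)=p(\lambda|\theta)I_\Lambda(\lambda)$. The quasi-posterior
based on an empirical risk $R_n$ is proportional to
$$e^{-nR_n(\lambda,\theta)}\,h(\lambda,\theta)\,d\lambda\,\Pi(d\theta).$$
All functions are jointly measurable. We write $\eps=\eps_n=n^{-1/2}$, $|\cdot|$
for the Euclidean or operator norm, $\|\cdot\|$ for the $L_1$ norm, and $\phi_V$
for the $N(0,V)$ density. The argument $\theta$ is often suppressed.

Let $\tilde\lambda(\theta)$ be an estimator of a nonrandom $\lambda_0(\theta)$,
and put
$$G_n=\sqrt n(\tilde\lambda-\lambda_0),\qquad p_0=p(\lambda_0|\theta),\qquad
h_0=h(\lambda_0,\theta).$$
Let $\tau_n(\theta)=C_n\int e^{-nR_n}d\lambda$, where $C_n>0$ is free of
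$(\lambda,\theta)$. Let $f_n(t|\theta)$ be the probability density of
$t=\sqrt n(\lambda-\tilde\lambda)$ that is proportional to $e^{-nR_n}$. With
respect to $dt\,d\Pi$, the quasi-posterior density is
$$Q_n(t,\theta)\propto\tau_n(\theta)f_n(t|\theta)\,
h(\tilde\lambda+\eps t,\theta).$$
Its $\theta$-marginal is denoted by $q_n$.

\begin{cond}\label{c1}(On the marginalized likelihood.) There are nonrandom
$\tau(\theta)\ge0$ and $H(\theta)\ge\sup_\lambda h(\lambda,\theta)$ with
$\int\tau H\,d\Pi<\infty$ and $\int|\tau_n-\tau|H\,d\Pi=o_p(1)$.
\end{cond}

\begin{cond}\label{c2}(On conditional normality.) For $\Pi$-almost every
$\theta$, $\int|f_n(t|\theta)-\phi_V(t)|dt=o_p(1)$, where $V=V(\theta)$ is
positive definite.
\end{cond}

The population and sample truncated priors are the $\Pi$-densities
$$q=\tau h_0/B,\quad B=\int\tau h_0\,d\Pi,\qquad\text{and}\qquad
\hat q_n\propto\tau\,h(\tilde\lambda,\theta).$$
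A density whose normalizing constant is zero or infinite may be defined as an
arbitrary probability density.

Let $\langle F\rangle$ be the mean of $F(z,\theta)$ when $z$ is uniform on the
unit ball of $\R^k$ and $\theta\sim\Pi$ independently. Define
$$u_\delta(z,\theta)=\tau(\theta)\,h(\lambda_0(\theta)+\delta z,\theta),\qquad
b(\delta)=\langle u_\delta\rangle .$$

\begin{thm}\label{t1} Assume Conditions \ref{c1} and \ref{c2}.

(i) Suppose that $G_n(\theta)=O_p(1)$ for almost every $\theta$, and that
$\liminf_{\delta\downarrow0}b(\delta)>0$. Let $g$ be a nonrandom probability
density with respect to $\Pi$. Then $\|Q_n-\phi_Vg\|=o_p(1)$ if and only if
\begin{equation}\label{tube}
\lim_{\delta\downarrow0}\big\langle\,|u_\delta/b(\delta)-g|\,\big\rangle=0 .
\end{equation}

(ii) Suppose instead that $\int\min(1,|\tilde\lambda-\lambda_0|)d\Pi=o_p(1)$,
that $B>0$, and that $h(\cdot,\theta)$ is continuous at $\lambda_0(\theta)$ for
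almost every $\theta$. Then $\|Q_n-\phi_Vq\|+\|\hat q_n-q\|=o_p(1)$.
\end{thm}

To interpret (\ref{tube}), condition the $\tau$-weighted prior on the tube
$|\lambda-\lambda_0(\theta)|\le\delta$. The position across the tube must become
uniform and independent of $\theta$, and the density of $\theta$ must tend to
$g$.

The remaining theorems concern the Bayesian generalized method of moments
(BGMM). Let $W,W_1,W_2,\dots$ be iid random vectors with law $P$, let
$\bar m(\theta)=n^{-1}\sum_{i\le n}m(W_i,\theta)$, and let $v_n(\theta)$ be
positive definite and possibly data dependent. Take
\begin{equation}\label{gmm}
R_n=\tfrac12(\bar m-\lambda)'v_n^{-1}(\bar m-\lambda)
+\tfrac1{2n}\log\det(2\pi v_n/n).
\end{equation}
Then $\tau_n=\tau=1$, $f_n=\phi_{v_n}$, $\tilde\lambda=\bar m$ and
$\lambda_0=Em(W,\theta)$.

Let $s(\lambda)$ be the signed Euclidean distance to $\partial\Lambda$, positive
inside $\Lambda$, and put $S(\theta)=s(\lambda_0(\theta))$. Jiang's boundary
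condition says that $\Pi(|S|\le\delta)\to0$. The exact error depends on the
corresponding derivative.

\begin{cond}\label{c3}(On the prior mass near the boundary.) In some Polish
topology generating the Borel sets of $\Theta$, the measures
$$\delta^{-1}\Pi(\,\cdot\cap\{0<S\le\delta\})\qquad\text{and}\qquad
\delta^{-1}\Pi(\,\cdot\cap\{-\delta\le S\le0\})$$
converge weakly as $\delta\downarrow0$ to the same finite measure $\sigma$. For
$\sigma$-almost every $\theta$, the gradient
$\nu(\theta)=\nabla s(\lambda_0(\theta))$ exists.
\end{cond}

Let $G$ be the centered Gaussian element of $L_2(\Pi+\sigma;\R^k)$ with the
covariance of $m(W,\cdot)$. Let $Z\sim N(0,I_k)$ be independent of $G$ and of
the data, and let $E_Z$ integrate over $Z$ alone. Put $Y=V^{1/2}Z$ and
$$\mu=\frac{p_0\,\sigma}{B},\qquad
\ell=\frac{I_\Lambda(\lambda_0)\nabla_\lambda p(\lambda_0|\theta)}{B},\qquad
\zeta=\int\ell\cdot G\,d\Pi+\int\nu\cdot G\,d\mu .$$
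Let $\hat s_n(\theta)$ be the signed distance from $\bar m(\theta)$ to
$\partial\Lambda$ in the norm $y\mapsto(n\,y'v_n^{-1}y)^{1/2}$. Our corrected
approximation is the $\Pi$-density
\begin{equation}\label{soft}
q_n^*(\theta)\propto p(\bar m(\theta)|\theta)\,\Phi(\hat s_n(\theta)).
\end{equation}

\begin{thm}\label{t2} Consider BGMM with $B>0$. Under Condition \ref{c3} and the
regularity Conditions \ref{c4}--\ref{c6} below,
\begin{align*}
&(i)&\sqrt n\,\|Q_n-\phi_{v_n}\hat q_n\|&\to_p
 \int E_Z|\ell\cdot Y|\,d\Pi+\int E_Z|\nu\cdot Y|\,d\mu,\\
&(ii)&\sqrt n\,\|q_n-\hat q_n\|&\to_p
 \sqrt{2/\pi}\int(\nu'V\nu)^{1/2}\,d\mu,\\
&(iii)&\sqrt n\,\|Q_n-\phi_{v_n}q\|&\to_d
 \int E_Z|\ell\cdot(G+Y)-\zeta q|\,d\Pi+\int E_Z|\nu\cdot(G+Y)|\,d\mu,\\
&(iv)&\sqrt n\,\|q_n-q\|&\to_d
 \int|\ell\cdot G-\zeta q|\,d\Pi+\int E_Z|\nu\cdot(G+Y)|\,d\mu,\\
&(v)&\sqrt n\,\|q_n-q_n^*\|&\to_p0 .
\end{align*}
If $\Lambda=[0,\infty)^k$, result (v) also holds with
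$\min_j\sqrt n\,\bar m_j/\sqrt{v_{n,jj}}$ in place of $\hat s_n$.
\end{thm}

\begin{cond}\label{c4}(On moments and weights.)
$\sup_\theta E|m(W,\theta)|^2<\infty$, and
$\sup_\theta E|v_n(\theta)-V(\theta)|\to0$ for a bounded, nonrandom, positive
definite $V(\theta)$.
\end{cond}

\begin{cond}\label{c5}(On the constraint and the conditional prior.)
$\Lambda\ne\R^k$ is closed and convex with nonempty interior. The function $p$
is bounded, and is Lipschitz in $\lambda$ uniformly in $\theta$.
\end{cond}

\begin{cond}\label{c6}(On continuity.) In the topology of Condition \ref{c3},
$V$, $p_0$ and $\theta\mapsto m(\cdot,\theta)\in L_2(P)$ are continuous. For
$\Pi$-almost every $\theta$, $p(\cdot|\theta)$ is differentiable at
$\lambda_0(\theta)$.
\end{cond}

We next show that (\ref{tube}) and Conditions \ref{c3} and \ref{c6} hold
automatically at almost every data distribution. Let $\varphi(W)$ be a bounded
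vector with mean zero. Put $dP_\beta=(1+\beta\cdot\varphi)dP$ for $\beta$ in an
open ball about $0$ on which $|\beta\cdot\varphi|\le1/2$. Under $P_\beta$ the
moments are
$$\lambda_\beta(\theta)=\lambda_0(\theta)+A(\theta)\beta,\qquad
A(\theta)=E\{m(W,\theta)\varphi(W)'\}.$$
Call the family {\em full} if $A(\theta)A(\theta)'\ge c^2I_k$ for some $c>0$ and
all $\theta$. Section \ref{reg} constructs full families.

\begin{thm}\label{t3} Consider BGMM and a full family. Assume Condition \ref{c4}
under each $P_\beta$, with $V$ either free of $\beta$ or equal to
$\var_\beta m(W,\theta)$. For Lebesgue-almost every $\beta$, the following hold
under $P_\beta$, with $\lambda_\beta$ in the role of $\lambda_0$.

(i) If $h(\lambda,\theta)\le H(\theta)$ with $\int H\,d\Pi<\infty$, and $B>0$,
then $\|Q_n-\phi_Vq\|=o_p(1)$.

(ii) The same conclusion holds for any given proper prior, meaning
$\iint h\,d\lambda\,d\Pi<\infty$, provided that $B>0$,
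$\sup_\theta E|m|^{k+1}<\infty$, and the eigenvalues of $v_n$ lie in a fixed
compact subset of $(0,\infty)$.

(iii) Condition \ref{c5} implies Conditions \ref{c3} and \ref{c6}. If also
$B>0$, all conclusions of Theorem \ref{t2} hold.
\end{thm}

In the last theorem every part of the model may depend on $n$. Let
$d_\infty(\theta)$ be the distance from $\lambda_0(\theta)$ to $\partial\Lambda$
in the maximum norm $|\cdot|_\infty$.

\begin{thm}\label{t4} Consider BGMM with $v_{n,jj}\le1$ and
$Ee^{x(m_j-Em_j)}\le e^{x^2/2}$ for all $j$, $\theta$ and $x\in\R$.

(i) Suppose that $0<B<\infty$ and, for all $\lambda,\lambda',\theta$ and
$\delta\ge0$,
\begin{equation}\label{margin}
p(\lambda|\theta)\le e^{\kappa|\lambda-\lambda'|_\infty}p(\lambda'|\theta),
\qquad\int p_0\,I(d_\infty\le\delta)\,d\Pi\le B(e^{\kappa\delta}-1).
\end{equation}
Then each of $\|Q_n-\phi_{v_n}\hat q_n\|$, $\|q_n-\hat q_n\|$,
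$\|Q_n-\phi_{v_n}q\|$ and $\|q_n-q\|$ has expectation at most
$C\kappa\sqrt{\log(2k)/n}$, where $C$ is an absolute constant.

(ii) Let $\Pi$ be uniform on a convex body $\Theta\subset\R^d$, $p=1$ and
$\Lambda=[0,\infty)^k$. Suppose each $\lambda_{0j}$ is concave and
$\min_j\lambda_{0j}(\theta^*)\ge a>0$ for some $\theta^*$. Then (\ref{margin})
holds with $\kappa=2d/a$.

(iii) For all $n,k,d,a$ there are $\Theta$, $m$ and a set $\mathcal P$ of data
distributions satisfying the assumptions of (ii), such that every estimator
$\check q$ of $q$ obeys
$$\sup_{P\in\mathcal P}E\|\check q-q\|\ge
\frac16\min\Big\{1,\frac da\sqrt{\frac{\log(1+k)}n}\Big\}.$$
\end{thm}

\begin{rem} Theorem \ref{t1}(ii) contains all four parts of Jiang's theorem. His
Conditions 1 and 6 imply our Condition \ref{c1} by the Cauchy--Schwarz
inequality, and his Condition 2 is ours. His Condition 3 gives the consistency
of $\tilde\lambda$, his Conditions 6 and 7 give the continuity of $h$, and his
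Condition 8 is $B>0$. Results (i)--(iv) of Theorem \ref{t2} are numbered as his
are. They use $\phi_{v_n}$, which equals his $\phi_V$ for a fixed weight.
\end{rem}

\begin{rem} For convex constraints, a boundary condition is necessary. Let
$\Lambda$ be as in Condition \ref{c5}, $p(\cdot|\theta)$ continuous, and $B>0$.
Then $u_\delta$ converges almost everywhere to $\tau h_0$ times the indicator
that $z$ lies in the tangent cone of $\Lambda$ at $\lambda_0(\theta)$. At a
boundary point this cone has positive volume and lies in a half-space. By
dominated convergence, (\ref{tube}) holds for some $g$ if and only if
$\int q\,I(\lambda_0\in\partial\Lambda)\,d\Pi=0$.
\end{rem}

\begin{rem} The exceptional set in Theorem \ref{t3}(iii) cannot be removed. Take
$m=\theta+W$, $W\sim N(0,1)$, $v_n=p=1$, $\Lambda=[0,\infty)$, and
$\Pi[0,x]=x^\alpha$ on $[0,1]$ with $0<\alpha<1$. Jiang's conditions hold,
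$q=1$, and $q_n=\{1+o_p(1)\}\Phi(\sqrt n\theta+G_n)$ with $G_n\sim N(0,1)$.
Integrating over $[0,\eps]$ gives
$\|q_n-q\|\ge n^{-\alpha/2}\{1-\Phi(1+G_n)+o_p(1)\}$.
\end{rem}

\section{Proofs}

The constant $C$ may change between occurrences. For nonnegative integrable
functions $a,a'$ with $\|a'\|>0$, the triangle inequality gives, as in Jiang
(2016),
\begin{equation}\label{norm}
\big\|\,a/\|a\|-a'/\|a'\|\,\big\|\le2\|a-a'\|/\|a'\| .
\end{equation}
Marginalization does not increase $L_1$ distances. We also use two standard
facts.

(E) Let finite measures $M_n$ converge weakly to $M$ on a Polish space, and let
$F_n,F$ be uniformly bounded and measurable. Suppose that, for $M$-almost every
$w$, $F_n(w_n)\to F(w)$ along every sequence or subsequence $w_n\to w$, with
$w_n$ in a given set carrying $M_n$. Then $\int F_ndM_n\to\int FdM$. This is the
extended continuous mapping theorem (van der Vaart 2000, Theorem 18.11).

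(C) Under Condition \ref{c5}, $s$ is concave and $1$-Lipschitz, and its gradient
has length one wherever it exists. If $s$ is differentiable at $y$ and
$y_n\to y$, then all supergradients at $y_n$ tend to $\nabla s(y)$ (Rockafellar
1970, Theorem 24.5). Hence, if $z_n\to z$ and $\delta_n\downarrow0$,
$$\{s(y_n+\delta_nz_n)-s(y_n)\}/\delta_n\to\nabla s(y)\cdot z .$$

\subsection{Proof of Theorem \ref{t1}.}

Let $w_n=\tau_nf_n\,h(\tilde\lambda+\eps t,\theta)$ and
$a_n=\tau\phi_V\,h(\tilde\lambda+\eps t,\theta)$. Then
\begin{equation}\label{reduce}
\|w_n-a_n\|\le\int|\tau_n-\tau|H\,d\Pi
+\int\tau H\Big(\int|f_n-\phi_V|dt\Big)d\Pi=o_p(1),
\end{equation}
since the last term tends to zero in mean by dominated convergence.

For (ii), draw $(t,\theta)$ from $\phi_V\,dt\,d\Pi$, independently of the data.
Both $h(\tilde\lambda+\eps t,\theta)$ and $h(\tilde\lambda,\theta)$ tend to
$h_0$ in probability, and both are bounded by $H$. Dominated convergence,
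(\ref{reduce}) and (\ref{norm}) give the result.

For (i), put $\bar H=\tau H+g$ and
$\Delta(\delta)=\langle|u_\delta-b(\delta)g|\rangle$. For small $\delta$,
$b(\delta)$ is bounded away from $0$ and $\infty$, so (\ref{tube}) is equivalent
to $\Delta(\delta)\to0$. For any number $x\ge0$, possibly data dependent, the
substitution $z=G_n+t$ gives
\begin{equation}\label{shift}
\|a_n-x\phi_Vg\|=\iint\phi_V(z-G_n)\,|u_\eps-xg|\,dz\,d\Pi .
\end{equation}
Also $|b(\delta)-x|\le\langle|u_\delta-xg|\rangle$, so that
\begin{equation}\label{best}
\Delta(\delta)\le2\langle|u_\delta-xg|\rangle .
\end{equation}

\subsubsection{Sufficiency.}
Fix $R\ge1$. The mean of $|u_\eps-b(R\eps)g|$ over $\theta\sim\Pi$ and the ball
$|z|\le R$ is $\Delta(R\eps)$. Restricting to the unit ball gives
$|b(\eps)-b(R\eps)|\le R^k\Delta(R\eps)$. Thus $e_n=|u_\eps-b(\eps)g|$ satisfies
$\iint_{|z|\le R}e_n\,dz\,d\Pi\to0$, and $e_n\le C\bar H$. With $x=b(\eps)$, the
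expectation of (\ref{shift}) is at most
$$R\iint_{|z|\le R}e_n\,dz\,d\Pi
+C\int\bar H\big[I\{\phi_V(0)>R\}+\Pr(|G_n+V^{1/2}Z|>R)\big]d\Pi .$$
Let $n\to\infty$ and then $R\to\infty$. The bound tends to zero by the tightness
of $G_n(\theta)$ and dominated convergence. Now apply (\ref{reduce}) and
(\ref{norm}).

\subsubsection{Necessity.}
Let $B_n=\|w_n\|$, which is $O_p(1)$. The assumed convergence and (\ref{reduce})
show that (\ref{shift}) is $o_p(1)$ at $x=B_n$. Let $\Theta_{n,\eta}$ be the
random set on which $\inf_{|z|\le1}\phi_V(z-G_n)<\eta$. Then
$$\langle|u_\eps-B_ng|\rangle\le C\eta^{-1}\|a_n-B_n\phi_Vg\|
+(1+B_n)\int_{\Theta_{n,\eta}}\bar H\,d\Pi .$$
Tightness and dominated convergence give
$\lim_{\eta\downarrow0}\limsup_nE\int_{\Theta_{n,\eta}}\bar H\,d\Pi=0$. So the
left side is $o_p(1)$. By (\ref{best}), the nonrandom numbers $\Delta(\eps_n)$
tend to zero. For $\eps_{n+1}<\delta\le\eps_n$, (\ref{best}) with $x=b(\eps_n)$
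gives $\Delta(\delta)\le2(\eps_n/\delta)^k\Delta(\eps_n)$. Hence
$\Delta(\delta)\to0$. Q.E.D.

\subsection{Proof of Theorem \ref{t2}.}

Here $E$ integrates over both the data and $Z$. Put $Y_n=v_n^{1/2}Z$, and let
$X_n,X_n'$ be any two of the fields $0$, $G_n$ and $G_n+Y_n$. By Condition
\ref{c4}, for large $n$,
\begin{equation}\label{mom}
\sup_\theta E|X_n(\theta)|^2\le C,\qquad\sup_\theta E|Y_n-Y|\to0 .
\end{equation}
The second statement uses $|v_n^{1/2}-V^{1/2}|\le|v_n-V|^{1/2}$.

If $\theta_n\to\theta$, Condition \ref{c6} gives
$E|G_n(\theta_n)-G_n(\theta)|^2\to0$ and $v_n(\theta_n)\to_pV(\theta)$. So,
along any two sequences $\theta_n\to\theta$ and $\theta_n'\to\theta'$, the
values of $(X_n,X_n')$ converge jointly in law to a centered normal vector. Its
law depends only on $(\theta,\theta')$.

Let $M_n$ be $\eps^{-1}$ times the image of $\Pi$ under
$\theta\mapsto(S(\theta)/\eps,\theta)$, and let $M=dx\otimes\sigma$. By
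Condition \ref{c3}, $\Pi(|S|\le\delta)\le C\delta$ for all $\delta>0$. Thus
$\Pi(S=0)=0$ and, summing over dyadic intervals,
\begin{equation}\label{tail}
\int_{|x|>R}x^{-2}\,d(M_n+M)\le C/R\qquad(R>0).
\end{equation}
Condition \ref{c3} also gives $\int I(x_1<x\le x_2)f(\theta)\,d(M_n-M)\to0$ for
bounded continuous $f$. Therefore $M_n\to M$ weakly on each
$[-R,R]\times\Theta$.

\subsubsection{The boundary layer.}

\begin{lem}\label{layer} For every bounded continuous $f$ on $\Theta$,
$$E\Big|\eps^{-1}\!\int f\,I(\lambda_0+\eps X_n\in\Lambda,\
\lambda_0+\eps X_n'\notin\Lambda)\,d\Pi
-\int f\,\{\nu\cdot(X_n-X_n')\}_+\,d\sigma\Big|\to0 .$$
\end{lem}

\noindent{\it Proof.} Extend $\nu$ to all of $\Theta$ as the supergradient of
$s$ at $\lambda_0(\theta)$ with least norm. Put
$D_n(\theta,y)=\{s(\lambda_0+\eps y)-s(\lambda_0)\}/\eps$, so that
$|D_n(\theta,y)|\le|y|$. For $w=(x,\theta)$ define
\begin{align*}
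\xi_n^1(w)&=f(\theta)\,I\{-D_n(\theta,X_n)\le x<-D_n(\theta,X_n')\},\\
\xi_n^2(w)&=f(\theta)\,I\{-\nu\cdot X_n\le x<-\nu\cdot X_n'\}.
\end{align*}
Since $\Lambda=\{s\ge0\}$, the two terms of the lemma are $\int\xi_n^1dM_n^1$
and $\int\xi_n^2dM_n^2$, where $M_n^1=M_n$ and $M_n^2=M$. Each $\xi_n^i$
vanishes unless $\max(|X_n|,|X_n'|)\ge|x|$, so $E|\xi_n^i(w)|\le C/x^2$. By
(\ref{tail}) it suffices to integrate over $|x|\le R$, for fixed $R$.

On this domain, the second moment of the difference is
\begin{equation}\label{second}
\sum_{i,j=1}^2(-1)^{i+j}\iint
E\{\xi_n^i(w)\xi_n^j(w')\}\,M_n^i(dw)\,M_n^j(dw').
\end{equation}
Call $w=(x,\theta)$ regular if $x\ne0$ and $s$ is differentiable at
$\lambda_0(\theta)$. Then $M$-almost every point is regular. Let $w_n\to w$ and
$w_n'\to w'$, with $w,w'$ regular. By (C), the endpoints of the intervals in
$\xi_n^i(w_n)$ and $\xi_n^j(w_n')$ have the same joint normal limit for all
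$i,j$. A centered normal variable has no atom away from zero. So
$E\{\xi_n^i(w_n)\xi_n^j(w_n')\}$ converges to a limit $\Gamma(w,w')$ that is
free of $i,j$. By (E), all four double integrals in (\ref{second}) tend to
$\iint\Gamma\,dM\,dM$. Their signed sum tends to zero. Q.E.D.

\subsubsection{Proof of results (i)--(iv).}

For almost every $\theta$, the differentiability and Lipschitz continuity of
$p$, with (\ref{mom}), give
\begin{align}
\eps^{-1}E\big|p(\lambda_0+\eps X_n|\theta)-p_0
-\eps\nabla_\lambda p(\lambda_0|\theta)\cdot X_n\big|&\to0,\label{r1}\\
\eps^{-1}E\big[\,|p(\lambda_0+\eps X_n|\theta)-p_0|\;
|I_\Lambda(\lambda_0+\eps X_n')-I_\Lambda(\lambda_0)|\,\big]&\to0.\label{r2}
\end{align}
Indeed, (\ref{r2}) is at most $C\Pr(\eps|X_n'|\ge|S|)^{1/2}$, also when
$X_n'=X_n$, and $S\ne0$. Both expressions are bounded uniformly in $\theta$, so
their $\Pi$-integrals tend to zero.

Write $a_n=h(\lambda_0+\eps X_n,\theta)$, $a_n'=h(\lambda_0+\eps X_n',\theta)$,
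$U_n=X_n-X_n'$ and
$J_n=I_\Lambda(\lambda_0+\eps X_n)-I_\Lambda(\lambda_0+\eps X_n')$. Expand $a_n$
and $a_n'$ about $h_0$ using (\ref{r1}) and (\ref{r2}), and subtract. This gives
\begin{equation}\label{expand}
\frac{a_n-a_n'}{\eps B}=\ell\cdot U_n+\frac{p_0J_n}{\eps B}+r_n,\qquad
E\int|r_n|\,d\Pi\to0 .
\end{equation}
Apply Lemma \ref{layer} with $f=p_0$ to both orders of $X_n,X_n'$. Up to errors
that tend to zero in mean,
\begin{equation}\label{jump}
\int\frac{p_0J_n}{\eps B}\,d\Pi=\int\nu\cdot U_n\,d\mu,\qquad
\int\frac{p_0|J_n|}{\eps B}\,d\Pi=\int|\nu\cdot U_n|\,d\mu .
\end{equation}
In particular, $E\int|h(\lambda_0+\eps X_n,\theta)-h_0|\,d\Pi=O(\eps)$.

From now on take $X_n=G_n+Y_n$, and $X_n'=G_n$ or $X_n'=0$. Let
$B_n=E_Z\int a_nd\Pi$ and $B_n'=\int a_n'd\Pi$. Both tend to $B$ in probability.
Under the substitution $t=v_n^{1/2}Z$, the quasi-posterior has density $a_n/B_n$
with respect to $N(0,I_k)\otimes\Pi$. The ratio $a_n'/B_n'$ is $\hat q_n$ or
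$q$, and in either case $\|a_n'/B_n'-q\|=o_p(1)$.

Put $\bar U_n=E_ZU_n$ and
$\zeta_n=\int\ell\cdot\bar U_nd\Pi+\int\nu\cdot\bar U_nd\mu=O_p(1)$. By
(\ref{expand}) and (\ref{jump}), $(B_n-B_n')/(\eps B)=\zeta_n+o_p(1)$. Hence
\begin{equation}\label{key}
\frac1\eps\Big(\frac{a_n}{B_n}-\frac{a_n'}{B_n'}\Big)
=\frac{a_n-a_n'}{\eps B_n}-\frac{B_n-B_n'}{\eps B_n}\,\frac{a_n'}{B_n'}
=(\ell\cdot U_n-\zeta_nq)+\frac{p_0J_n}{\eps B}+r_n',
\end{equation}
where $E_Z\int|r_n'|d\Pi=o_p(1)$.

The two main terms on the right have asymptotically disjoint supports. The first
has $L_1$ mass $o_p(1)$ on $\{|S|\le\sqrt\eps\}$, by (\ref{mom}) and because
$\ell$ and $q$ are bounded. The second has expected $L_1$ mass $O(\sqrt\eps)$
off that set, by Chebyshev's inequality and (\ref{tail}) with $R=\eps^{-1/2}$.
Since $\big||x+y|-|x|-|y|\big|\le2\min(|x|,|y|)$, their norms add up to
$o_p(1)$. So $\sqrt n$ times the joint distance equals
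$$\int E_Z|\ell\cdot U_n-\zeta_nq|\,d\Pi+\int E_Z|\nu\cdot U_n|\,d\mu+o_p(1).$$

For the marginal distance, apply $E_Z$ to (\ref{key}) before taking norms. As
$X_n'$ does not involve $Z$, the variable $J_n$ does not change sign as $Z$
varies. Thus $|E_ZJ_n|=E_Z|J_n|$, and $\sqrt n$ times the marginal distance
equals
$$\int|\ell\cdot\bar U_n-\zeta_nq|\,d\Pi+\int E_Z|\nu\cdot U_n|\,d\mu+o_p(1).$$

By (\ref{mom}) we may replace $Y_n$ by $Y$ in both displays. If $X_n'=G_n$, then
$U_n=Y_n$, $\bar U_n=0$ and $\zeta_n=0$, which proves (i) and (ii). If $X_n'=0$,
both displays are continuous functions of $G_n\in L_2(\Pi+\sigma;\R^k)$, up to
$o_p(1)$. The central limit theorem for iid square-integrable elements of a
separable Hilbert space gives $G_n\to_dG$. This proves (iii) and (iv).

\subsubsection{Proof of result (v).}

Let $\gamma=N(0,I_k)$ and
$K_n(\theta)=\{z:\bar m+\eps v_n^{1/2}z\in\Lambda\}$. By (\ref{r1}), (\ref{r2})
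and $E_ZY_n=0$, the difference
$$E_Za_n-p(\bar m|\theta)\gamma(K_n)
=E_Z\big[\{p(\bar m+\eps Y_n|\theta)-p(\bar m|\theta)\}
I_\Lambda(\bar m+\eps Y_n)\big]$$
has expected $L_1(\Pi)$ norm $o(\eps)$. Put
$e_n(\theta)=E|\gamma(K_n)-\Phi(\hat s_n)|$. Since $p$ is bounded, (\ref{norm})
reduces the claim to $\int e_n\,dM_n\to0$.

With $x=S(\theta)/\eps$ we have
$K_n=\{z:x+D_n(\theta,G_n+v_n^{1/2}z)\ge0\}$, and $\hat s_n$ is the signed
Euclidean distance from $0$ to $\partial K_n$. If $|G_n|\le|x|/2$, the open ball
about $0$ of radius $|x|/(2|v_n|^{1/2})$ lies in $K_n$ when $x>0$, and outside
$K_n$ when $x<0$. Both $\gamma(K_n)$ and $\Phi(\hat s_n)$ are then within
$4k|v_n|/x^2$ of $I(x>0)$. So $e_n\le C/x^2$, and (\ref{tail}) controls
$|x|>R$.

Now let $(S(\theta_n)/\eps,\theta_n)\to(x,\theta)$, a regular point. By
Skorokhod representation we may assume that $G_n(\theta_n)\to G_\theta$ and
$v_n(\theta_n)\to V(\theta)$ almost surely, for a normal vector $G_\theta$. By
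(C), the function defining $K_n$ converges locally uniformly to the nonconstant
affine function $z\mapsto x+\nu\cdot(G_\theta+V^{1/2}z)$. Therefore
$\gamma(K_n)$ and $\Phi(\hat s_n)$ both converge to
$\Phi\{(x+\nu\cdot G_\theta)/\sqrt{\nu'V\nu}\}$. Thus $e_n(\theta_n)\to0$, and
(E) proves the claim.

For the orthant, consider the smallest studentized moment. At the limit point
above, exactly one coordinate of $\lambda_0(\theta)$ is zero and the others are
positive, so this statistic has the same limit as $\hat s_n$. When
$|G_n|\le|x|/2$, it has the sign of $x$ and modulus at least
$|x|/(2\sqrt{k|v_n|})$. Both steps therefore apply to it. Q.E.D.

\subsection{Proof of Theorem \ref{t3}.}

The functions $A$ and $\lambda_0$ are bounded, and the formula for
$\lambda_\beta$ makes sense for every vector $\beta$. For each $\theta$, the map
$\beta\mapsto\lambda_\beta(\theta)$ is an affine surjection. So preimages of
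Lebesgue null sets are null.

\subsubsection{Proof of results (i) and (ii).}

For each $\theta$, almost every $\lambda$ is a Lebesgue point of
$h(\cdot,\theta)$. By Fubini's theorem, for almost every $\beta$,
$\lambda_\beta(\theta)$ is such a point for $\Pi$-almost every $\theta$. Under
(i), dominated convergence then gives
$$\omega(\delta):=\big\langle|h(\lambda_\beta+\delta z,\theta)
-h(\lambda_\beta,\theta)|\big\rangle\to0\qquad(\delta\downarrow0).$$
So $b(\delta)\to B$, and (\ref{tube}) holds with $g=q$. Condition \ref{c4} gives
Condition \ref{c2} and the tightness of $G_n(\theta)$. Theorem \ref{t1}(i)
applies.

For (ii), let $y$ be uniform on the unit ball of the $\beta$-space. By the
singular value decomposition, the density of $A(\theta)y$ is at most $C$
everywhere and at least $1/C$ on $|z|\le c/2$, uniformly in $\theta$. The upper
bound shows that $\beta\mapsto h(\lambda_\beta(\cdot),\cdot)$ is locally
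integrable with values in the separable Banach space $L_1(\Pi)$. Almost every
$\beta$ is a Lebesgue point of this map. At such a point $B<\infty$, and the
lower bound gives $\omega(\delta)\to0$. Also
$\omega(\delta)\le B+C\delta^{-k}\iint h$, so $\omega$ is bounded.

The Marcinkiewicz--Zygmund inequality gives
$\sup_{n,\theta}E|G_n|^{k+1}<\infty$. Hence the density of $G_n+v_n^{1/2}Z$ at
$z$ is
$$E\phi_{v_n}(z-G_n)\le C\Pr(|G_n|>|z|/2)+Ce^{-|z|^2/C}\le C(1+|z|)^{-k-1}.$$
Summing over dyadic shells,
$$E\int|h(\bar m+\eps v_n^{1/2}Z,\theta)-h(\lambda_\beta,\theta)|\,d\Pi
\le C\sum_{j\ge0}2^{-j}\omega(2^j\eps)\to0 .$$
By (\ref{norm}), $\|Q_n-\phi_{v_n}q\|=o_p(1)$. Finally,
$\|(\phi_{v_n}-\phi_V)q\|=o_p(1)$ by dominated convergence.

\subsubsection{Proof of result (iii).}

{\it Step 1: the topology.} A Borel map from a Polish space to a second
countable space is continuous in some finer Polish topology with the same Borel
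sets (Kechris 1995, Theorem 13.11). Apply this jointly to
$\theta\mapsto m(\cdot,\theta)\in L_2(P)$, to
$\theta\mapsto p(\cdot|\theta)\in C(\R^k)$ with locally uniform convergence, and
to $V$ if it is free of $\beta$. Since $dP_\beta/dP\le3/2$, the continuity
statements of Condition \ref{c6} then hold for every $\beta$. The
differentiability statement holds for almost every $\beta$, by the theorems of
Rademacher and Fubini. We fix this topology.

{\it Step 2: reduction to rays.} Choose $y_0$ with $s(y_0)=2c_0>0$. The equation
$\lambda_\beta(\theta)=y_0$ has the solution
$\beta=A'(AA')^{-1}(y_0-\lambda_0)$, which is bounded in $\theta$. Cover these
solutions by finitely many small balls. This splits $\Theta$ into finitely many
Borel pieces, each with a point $\beta^*$ such that
$s(\lambda_{\beta^*}(\theta))\ge c_0$ on the piece. Condition \ref{c3} is
additive in $\Pi$, so we may assume that $\Pi$ is carried by one piece. Below,
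$\theta$ ranges over that piece.

The set of $\beta$ satisfying Condition \ref{c3} is Borel. Indeed, the two
measures in the condition are Borel in $\beta$, are right continuous in
$\delta$, and take values in a Polish space. Their limits can thus be taken
along rational $\delta$, and are Borel in $\beta$. Write
$\beta=\beta^*+\rho e$ with $|e|=1$. It suffices to prove the condition for
almost every $\rho>0$, for almost every $e$.

Given $e$, the function $\psi_\theta(\rho)=s(\lambda_{\beta^*+\rho e}(\theta))$
is concave, and $\psi_\theta(0)\ge c_0$. It has at most one positive zero
$T(\theta)$. Set $T=\infty$ if there is none. Concavity gives
$|\psi_\theta(\rho)|\ge c_0|1-\rho/T|$. Hence, for $\delta\le c_0/2$,
\begin{equation}\label{ray}
|\psi_\theta(\rho)|\le\delta\quad\Longrightarrow\quad
|T(\theta)-\rho|\le2\rho\delta/c_0 .
\end{equation}

Fix $\theta$. The Minkowski functional of $\Lambda-\lambda_{\beta^*}(\theta)$ is
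finite, convex and positively homogeneous, so it is differentiable outside a
null cone. For almost every $e$, the vector $A(\theta)e$ is outside this cone.
If also $T<\infty$, then $\Lambda$ has a unique supporting hyperplane at the
crossing point $\lambda_{\beta^*+Te}(\theta)$, and so $s$ is differentiable
there. By Fubini's theorem, almost every $e$ has this property for $\Pi$-almost
every $\theta$. Fix such an $e$.

{\it Step 3: differentiation along a ray.} Let $F'$ be the density of the
absolutely continuous part of the law of $T$ on $(0,\infty)$, and put
$\Pi'_\rho=F'(\rho)\,\Pi(\cdot\,|T=\rho)$. For bounded Borel $f$, Lebesgue's
theorem shows that $\rho\mapsto\int f\,I(T\le\rho)d\Pi$ has derivative
$\int f\,d\Pi'_\rho$ almost everywhere. Apply this to a countable class of
bounded continuous functions that determines weak convergence. For almost every
$\rho$ we obtain two properties.

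(a) The image of $\delta^{-1}\Pi$ under $\theta\mapsto((T-\rho)/\delta,\theta)$
converges weakly to $dy\otimes\Pi'_\rho$ on each $[-R,R]\times\Theta$.

(b) For $\Pi'_\rho$-almost every $\theta$, $T(\theta)=\rho$ and $s$ is
differentiable at $\lambda_\beta(\theta)$.

Fix such a $\rho$, so that $S(\theta)=\psi_\theta(\rho)$. For $\theta$ as in
(b), put $\alpha(\theta)=-\psi_\theta'(\rho)=-\nu\cdot A(\theta)e$. Concavity
gives $\alpha\ge c_0/\rho$. If $\delta_n\downarrow0$, $\theta_n\to\theta$ and
$y_n=(T(\theta_n)-\rho)/\delta_n\to y$, then (C) gives
$$S(\theta_n)/\delta_n
=\{\psi_{\theta_n}(\rho)-\psi_{\theta_n}(\rho+\delta_ny_n)\}/\delta_n
\to\alpha(\theta)y .$$
By (\ref{ray}) we may use (a) with $R=2\rho/c_0$. For bounded continuous $f$,
fact (E) yields
$$\delta^{-1}\int f\,I(0<S\le\delta)\,d\Pi
\to\iint f\,I(0<\alpha y\le1)\,dy\,d\Pi'_\rho=\int\frac f\alpha\,d\Pi'_\rho .$$
The set $\{-\delta\le S\le0\}$ gives the same limit. So Condition \ref{c3} holds
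with $\sigma=\Pi'_\rho/\alpha$. Q.E.D.

\subsection{Proof of Theorem \ref{t4}.}

{\it Result (i).} If $I_\Lambda(\lambda_0+y)\ne I_\Lambda(\lambda_0)$, then
$d_\infty\le|y|_\infty$. So (\ref{margin}) gives
\begin{equation}\label{mono}
|h(\lambda_0+y,\theta)-h_0|\le h_0(e^{\kappa|y|_\infty}-1)
+p_0\,e^{\kappa|y|_\infty}I(d_\infty\le|y|_\infty).
\end{equation}
Let $X_n$ be $G_n$ or $G_n+v_n^{1/2}Z$. The union bound gives
$\Pr(|X_n(\theta)|_\infty>x)\le4ke^{-x^2/8}$. For every $\theta$, therefore,
$|X_n(\theta)|_\infty$ is stochastically smaller than
$N=\sqrt{8\log(4k)}+\sqrt{8\mathcal E}$, where $\mathcal E$ is standard
exponential. The right side of (\ref{mono}) increases with $|y|_\infty$, and the
law of $N$ is free of $\theta$. By Fubini's theorem and (\ref{margin}),
$$E\int|h(\lambda_0+\eps X_n,\theta)-h_0|\,d\Pi
\le B\,E(e^{2\kappa\eps N}-1)\le2B\kappa\eps\,E(Ne^{2\kappa\eps N}).$$
If $\kappa\eps\sqrt{\log(2k)}\le1$, this is at most
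$CB\kappa\eps\sqrt{\log(2k)}$. Then (\ref{norm}) bounds $E\|Q_n-\phi_{v_n}q\|$
and $E\|\hat q_n-q\|$. The other bounds follow by the triangle inequality and
marginalization. If $\kappa\eps\sqrt{\log(2k)}>1$, use that each distance is at
most $2$.

{\it Result (ii).} The function $\psi=\min_j\lambda_{0j}$ is concave,
$d_\infty=|\psi|$, and $B=\Pi(\psi\ge0)$. The homothety with center $\theta^*$
and ratio $a/(a+\delta)$ maps $\{\psi\ge-\delta\}$ into $\{\psi\ge0\}$. So
$\Pi(\psi\ge-\delta)\le B(1+\delta/a)^d$, and in particular $B>0$. For
$\delta<a$, the ratio $1-\delta/a$ maps $\{\psi\ge0\}$ into $\{\psi\ge\delta\}$.
Taking limits from the right in $\delta$ gives
$\Pi(\psi>\delta)\ge B(1-\delta/a)_+^d$. Therefore
$$\Pi(|\psi|\le\delta)\le B\{(1+\delta/a)^d-(1-\delta/a)_+^d\}
\le2B(e^{d\delta/a}-1)\le B(e^{2d\delta/a}-1).$$

{\it Result (iii).} We use Le Cam's method with a mixture alternative (see
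Tsybakov 2009, Chapter 2). Let $\Theta$ be the ball of radius $3a$ about $0$,
let $m_j=W_j-|\theta|$, and let $\mathcal P=\{N(w,I_k):w\in[a,2a]^k\}$. Then $q$
is uniform on the ball of radius $\min_jw_j$.

Put $\delta=\min\{a,\sqrt{\log(1+k)/n}\}$. Let $P^0$ be the law of the sample
when every $w_j=2a$, with limit density $q^0$. Let $P^1$ be the average of the
$k$ sample laws obtained by lowering one coordinate of $w$ by $\delta$. These
$k$ laws share one limit density $q^1$, and
$$\|q^0-q^1\|=2\{1-(1-\delta/(2a))^d\}\ge2(1-e^{-1/2})\min(1,d\delta/a).$$
The chi-square divergence of $P^1$ from $P^0$ is $(e^{n\delta^2}-1)/k\le1$.
Hence $\int\min(dP^0,dP^1)\ge1/2$, and
$$E_{P^0}\|\check q-q^0\|+E_{P^1}\|\check q-q^1\|\ge\|q^0-q^1\|/2 .$$
The maximal risk is thus at least $\|q^0-q^1\|/4\ge\min(1,d\delta/a)/6$. Q.E.D.

\section{Regularity conditions for BGMM}\label{reg}

Conditions \ref{c1} and \ref{c2}: Since $\tau_n=1$, the first holds for every
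bounded $p$. The second follows from Condition \ref{c4}.

Condition \ref{c3}: It can also be checked at a given $P$. Let
$\Lambda=[0,\infty)^k$, and let $\Theta\subset\R^d$ be compact with a continuous
prior density $p(\theta)$. Suppose that $\lambda_0$ is continuously
differentiable, that $\{S=0\}$ lies in the interior of $\Theta$, and that the
gradients of the binding moments are linearly independent on $\{S=0\}$. Near
each point of that set, the binding moments can be used as coordinates. For
small $\delta\le\eta$, the part of $\{|S|\le\delta\}$ where two moments are at
most $\eta$ has prior mass $O(\delta\eta)$. On the rest, $S$ equals the single
small moment. Divide by $\delta$, let $\delta\downarrow0$, and then let
$\eta\downarrow0$. This verifies Condition \ref{c3} in the Euclidean topology.
On the face where only the $j$th inequality binds,
$$\sigma(d\theta)=\frac{p(\theta)}{|\nabla\lambda_{0j}(\theta)|}\,
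\mathcal H^{d-1}(d\theta),$$
where $\mathcal H^{d-1}$ is surface measure, and $\nu$ is the $j$th coordinate
vector. The constant in Theorem \ref{t2}(ii) is thus a weighted ratio of the
surface area of the identification region to its volume.

Condition \ref{c4}: With bounded second moments it holds for $v_n=I_k$. With
bounded fourth moments and nonsingular $V=\var m(W,\theta)$, it holds when $v_n$
is the sample covariance plus $I_k/n$.

Condition \ref{c5}: Every constraint set specified in the examples of Jiang
(2016) is a convex polyhedron with nonempty interior. A bounded Lipschitz
density on $\Lambda$ extends to $\R^k$ by composition with the projection onto
$\Lambda$.

Condition \ref{c6}: Only mean-square continuity of $m$ is required. In Example
\ref{quant} it holds in the Euclidean topology when the instruments are square
integrable and $L,U$ have continuous conditional distribution functions given
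$X$.

Full families: Suppose that $\{m(\cdot,\theta):\theta\in\Theta\}$ is totally
bounded in $L_2(P)$, and that $\var m(W,\theta)\ge2c^2I_k$. Choose a
finite-dimensional space of bounded mean-zero functions that approximates every
$m_j-Em_j$ within $c/\sqrt k$ in $L_2(P)$. Let $\varphi$ be an orthonormal basis
of it. Then $AA'$ is the variance of the projection of $m$ onto this space, so
$AA'\ge c^2I_k$. A full family therefore passes through every such $P$.

\section{Discussions}

The truncated prior is the limit of the quasi-posterior under much weaker
assumptions than smoothness. For the marginal of $\theta$, the whole leading
error of its sample version comes from a layer of width $n^{-1/2}$ around the
boundary of the identification region. That error is of exact order $n^{-1/2}$
whenever $\mu\ne0$. Formula (\ref{soft}) removes it without integrating over
$\lambda$.

The results have some limits. The necessity in Theorem \ref{t1} concerns the
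joint law of $(t,\theta)$ and a root-$n$ consistent $\tilde\lambda$; the
marginal of $\theta$ may converge in further cases. For discontinuous priors,
Theorem \ref{t3}(i) and (ii) concern $q$ and not $\hat q_n$, since with discrete
data $\hat q_n$ can depend on the values of $h$ on a null set. Theorems
\ref{t2}--\ref{t4} are proved for the quadratic criterion (\ref{gmm}). Like
Jiang (2016), we do not treat identification regions of prior probability zero.

\end{document}
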